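# Mediated Trust with Expiring Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator can bring a patient seller who faces short-lived buyers close to his Stackelberg payoff by keeping his standing secret. I ask how long the secret must be kept. In the finite-effort, binary-output model of Vong (2025), suppose that every message is published $k$ periods after it is sent. Every finite $k$ entails a loss that patience cannot remove. At discount factor $\delta$, the size of the loss is governed by $H=\min\{k,1/(1-\delta)\}$. For generic stage games, including all those with two effort levels, it is $e^{-\Theta(H)}$. For all other stage games it is $\Theta(H^{-1/2})$. If instead the entire record is published once every $k$ periods, a patient seller loses at least a constant times $1/k$.

## 1 Introduction

Repeat business disciplines a seller only imperfectly when his customers are short-lived and his performance is noisy (Fudenberg and Levine, 1994). Vong (2025) shows that a mediator can eliminate this inefficiency in the patient limit. The mediator rewards good performance with secret permission to exert less effort, and buyers keep trading because they cannot tell who holds that permission. Vong also shows that the inefficiency returns if buyers must be willing to obey when they know all past messages.

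These results concern secrets that last forever and secrets that last one period. Between them are institutions that keep their current dealings confidential but must eventually open their files. How long does a mediator need to keep its secrets?

I study Vong's model under an *embargo*: each message becomes public $k$ periods after it is sent. Outputs remain public immediately. The *loss* is the gap between the seller's Stackelberg payoff and the supremum of his equilibrium payoffs.

My main result bounds the loss from both sides, for every discount factor and every embargo length. What matters is the shorter of two horizons, $H=\min\{k,1/(1-\delta)\}$. Generically the loss is positive but exponentially small in $H$. A loss of $\varepsilon$ therefore requires both horizons to be of order $\log(1/\varepsilon)$, and horizons of that order suffice. The exception arises when every Stackelberg outcome lies at a kink of the seller's cost of quality. Both horizons must then be of order $1/\varepsilon^2$. Setting $k=\infty$ gives the speed at which the seller's payoff approaches the Stackelberg payoff in Vong's theorem.

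To see why the horizons act alike, think of a bad output as creating a debt that the seller repays with extra effort. Repayment wastes nothing as long as buyers pool him with hidden histories at which he exerts less effort. An embargo limits that pooling to $k$ periods, and discounting limits the value of any repayment to about $1/(1-\delta)$ periods of effort. Either way, a long enough run of bad luck creates a debt that cannot be collected efficiently.

The harder part is to show that a mediator can do this well. A buyer can combine the published messages with all subsequent outputs. The mediator must make its old messages nearly useless to her, whatever those outputs are, while preserving the debts that motivate the seller. I construct a hidden account that is rerandomized by nearly fair lotteries. It loses information at a constant rate, yet almost exactly preserves the seller's expected balance.

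The form of disclosure also matters. If the whole file is opened every $k$ periods, the patient-limit loss in generic games is of order $1/k$, up to a logarithmic factor. A rolling embargo of logarithmic length does better.

**Related literature.** The closest work is Vong (2025). I take from it the model, the use of a hidden state whose distribution is unchanged by outputs, and several techniques credited below. His results cover permanent secrecy and the perfect communication equilibria of Tomala (2009). They do not treat intermediate disclosure or give rates.

Hörner and Takahashi (2016) find convergence at rate $(1-\delta)^{1/2}$ for strictly individually rational payoffs in perfect public equilibrium under imperfect monitoring. Sugaya and Wolitzky (2025) find, under an identification condition, that nonrecursive equilibria do not improve this power. My lower bound at kinks is a martingale argument in the same spirit. The exponential rate is possible because the generic Stackelberg outcome mixes efforts, so rewards and punishments can move along a flat part of the frontier.

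Abreu, Milgrom, and Pearce (1991) and Fudenberg, Ishii, and Kominers (2014) study delays in signals of players' actions. Here those signals arrive immediately, and only the mediator's messages are delayed.

## 2 Inefficiencies under an embargo

A seller with discount factor $\delta\in(0,1)$ meets a new buyer in each period $t=0,1,\dots$. The buyer rejects, giving both players zero, or selects one of finitely many trades $b$. The seller then privately chooses effort $a\in\{0,\dots,\bar a\}$, where $\bar a\ge1$. Output is good ($y=1$) with probability $p_{ab}\in(0,1)$ and bad ($y=0$) otherwise. The probability $p_{ab}$ is strictly increasing and concave in $a$.

The seller receives $u_{ab}=w_b-c_{ab}$. The cost $c_{ab}$ is strictly increasing and convex in $a$, with $c_{0b}=0$ and $c_{\bar ab}<w_b$. The buyer's expected payoff from trade $b$ is a positive multiple of $p_{ab}-\pi_b$, where $p_{0b}<\pi_b<p_{\bar ab}$. Buyer actions, outputs, and the draws of a public randomization device are observed by everyone.

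Let $\hat c_b$ be the piecewise linear function through the points $(p_{ab},c_{ab})$. It is convex, with slopes
$$
d_{ab}=\frac{c_{ab}-c_{(a-1)b}}{p_{ab}-p_{(a-1)b}},\qquad a\ge1.
$$
Set $d_{0b}=0$. The Stackelberg payoff is $\overline U=\max_b\{w_b-\hat c_b(\pi_b)\}$. Call a maximizer a *Stackelberg trade*.

Let $(U,V)$ denote the normalized discounted payoffs of the seller and the sequence of buyers. Let $\mathcal F$ be the convex hull of $(0,0)$ and the payoff vectors generated by a trade and an effort distribution that give the buyer a nonnegative payoff.

A mediator commits to a device that sends the seller and the current buyer private messages from finite sets. Messages may depend on past messages and on everything public. Under an **embargo of length** $k\in\{1,2,\dots,\infty\}$, both messages of period $t$ are published at the start of period $t+k$. Vong's model is the case $k=\infty$.

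As in that paper, the solution concept is strong sequential communication equilibrium (SSCE). Strategies must be sequentially rational under beliefs obtained as limits from completely mixed strategies, with the device held fixed. Let $\mathcal S^k_\delta\subseteq\mathcal F$ be the set of SSCE payoff vectors, and define
$$
\kappa(\delta,k)=\overline U-\sup\{U:(U,V)\in\mathcal S_\delta^k\}.
$$

**Proposition 1.** *For every $k$, the set $\mathcal S^k_\delta$ is nondecreasing in $\delta$. For finite $k$, the limit $\kappa_k=\lim_{\delta\to1}\kappa(\delta,k)$ is strictly positive and, in Hausdorff distance,*
$$
\lim_{\delta\to1}\mathcal S^k_\delta=\{(U,V)\in\mathcal F:U\le\overline U-\kappa_k\}.
$$

Thus no finite embargo preserves the full folk theorem, and a single number describes what is lost in the patient limit. The shape of the limit set follows from the two-phase argument that Vong uses for recursive equilibria. The positivity and size of $\kappa_k$ come from the next section. All proofs are in Appendix B.

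## 3 Patience and secrecy

Call the stage game **smooth** if $\hat c_b$ is differentiable at $\pi_b$ for some Stackelberg trade $b$, and **kinked** otherwise. A kink requires $\pi_b$ to equal one of the finitely many probabilities $p_{ab}$. Smooth games are therefore generic, and every game with two effort levels is smooth.

**Theorem 1.** *Fix the stage game. There are constants $C,\gamma>0$ such that the following holds for all $\delta\in(0,1)$ and $k\in\{1,2,\dots,\infty\}$, with $H=\min\{k,1/(1-\delta)\}$.*

1. *If the game is smooth, then $e^{-CH}\le\kappa(\delta,k)\le Ce^{-\gamma H}$.*
2. *If the game is kinked, then $\gamma H^{-1/2}\le\kappa(\delta,k)\le CH^{-1/2}$.*

In particular, $\kappa_k$ is $e^{-\Theta(k)}$ in smooth games and $\Theta(k^{-1/2})$ in kinked games. Both cases occur among Vong's examples. Take one trade, output probabilities $(1/4,1/2,3/4)$, and costs $(0,1,5/2)$. The game is kinked if the buyer breaks even at $\pi=1/2$ and smooth if she breaks even at $\pi=2/3$.

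I now outline the proof, starting with the lower bounds. In an equilibrium with a small loss, there is a window of order $H$ periods in which almost no surplus is wasted. During this window, the seller's continuation value can move only through changes in effort over the next $H$ or so periods. At a kink every such change is wasteful. Since incentives force fluctuations of order $\sqrt H$, the loss per period is at least of order $H^{-1/2}$. In a smooth game, fluctuations of order $H$ can be absorbed without waste, but larger ones still have probability at least $e^{-CH}$.

The upper bound at kinks uses a version of Vong's ladder with order $\sqrt H$ rungs. The ladder restarts before any of its messages are published.

The exponential upper bound needs a different device. Vong's mediator occasionally redraws the hidden state. A redraw erases information, but it also erases the seller's debt, so it must be rare. I instead use a real-valued debt $z$, normally updated to $(z+\tau-y)/\delta$, where $\tau$ is just above the buyers' break-even probability. Sellers with positive debt exert more effort than those with negative debt.

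The distribution of debt is chosen so that, after either output, this update removes a fixed fraction of the mass in its tails. The mediator refills the tails by giving sellers near zero a nearly fair lottery over new debts. This restores the distribution, and it makes the buyers' posterior forget the published state geometrically fast. Debts of order $H$ can then be allowed, and they are exponentially rare.

## 4 The limits of periodic disclosure

Suppose instead that all past messages are published at the start of periods $k,2k,\dots$. Let $\kappa^{\rm per}(\delta,k)$ be the resulting loss. Vong's Proposition 2 shows that the patient-limit loss under perfect communication equilibrium is
$$
\kappa_{\rm PCE}=\overline U-\max\Big\{0,\ \max_{b,\zeta}\sum_a\zeta_a\big[u_{ab}-(1-p_{ab})d_{ab}\big]\Big\}>0,
$$
where $\zeta$ ranges over effort distributions with $\sum_a\zeta_ap_{ab}\ge\pi_b$.

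**Proposition 2.** *In every stage game, $\kappa_1=\kappa_{\rm PCE}$, and for finite $k$,*
$$
\liminf_{\delta\to1}\kappa^{\rm per}(\delta,k)\ge\kappa_{\rm PCE}/k .
$$
*In each smooth game there is a constant $C$ such that $\limsup_{\delta\to1}\kappa^{\rm per}(\delta,k)\le C(\log k)/k$ for all $k\ge2$.*

Just before a publication date, the mediator has no hidden continuation with which to reward the seller, so the full recursive loss is paid once per cycle. A rolling embargo with $k\ge2$ never exposes the entire record.

## 5 Concluding remarks

In this model, eliminating the loss requires unbounded confidentiality, but generically a short embargo makes the loss small. Theorem 1 identifies the order of the exponent in smooth games. It does not identify the best constant in that exponent. The constructions also rely on binary outputs, and I make no claim about richer monitoring.

## Appendix A Preliminaries: effort incentives

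A slope $L$ belongs to the subdifferential $\partial\hat c_b(r)$ exactly when
$$
\hat c_b(r)+L(p_{ab}-r)-c_{ab}\le0\quad\text{for all }a. \tag{1}
$$
To *recommend $r$* is to draw one of at most two adjacent efforts whose output probabilities average to $r$. Then (1) holds with equality at the recommended effort. Note also that $d_{ab}\in\partial\hat c_b(p_{ab})$ and $c_{ab}\le d_{ab}p_{ab}$.

In the constructions, *termination* means permanent rejection, with shirking in any unexpected trade. A buyer's deviation is met by shirking and termination. A device may keep an internal state while sending only finitely many messages. Integrating out that state gives a device in the original sense. I check the seller's obedience as if he knew the state.

Outputs have full support, so every feasible buyer history with a trade recommendation is on path. Uniform trembles therefore give consistent beliefs. It suffices to check the seller's obedience and the buyers' willingness to trade.

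For the lower bounds, fix any device and Nash equilibrium, with seller payoff $U$. Define three information sets:

- $\mathcal H_t$ contains what the seller has observed before the period-$t$ draw and messages, excluding his own efforts.
- $\mathcal G_t$ adds his past efforts.
- $\mathcal I_t$ further adds the current draw, his message, the buyer's action, and his effort.

Put $W_t=\mathbf E[\sum_{j\ge0}\delta^j(u_{t+j}-U)\mid\mathcal G_t]$.

**Lemma 1.** *Almost surely, $W_t$ is $\mathcal H_t$-measurable. Whenever trade occurs with $a_t>0$,*
$$
\delta\big(\mathbf E[W_{t+1}\mid\mathcal I_t,y_t=1]-\mathbf E[W_{t+1}\mid\mathcal I_t,y_t=0]\big)\ge d_{a_tb_t}.
$$
*For each trade $b$, the variable $\mathbf 1_{\{b_t=b\}}(p_{a_tb}-\pi_b)$ has nonnegative expectation conditional on any information available to buyer $t$.*

*Proof.* Past efforts affect others only through outputs, so they cancel from the seller's posterior about others' information. His continuation problem thus depends only on $\mathcal H_t$, and in equilibrium he attains its value almost surely. The inequality holds because he could choose $a_t-1$ and then behave as if he had chosen $a_t$. The last claim holds because the buyer can reject. ∎

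## Appendix B Proofs

Throughout, $C$ and $\gamma$ denote positive constants that may change between occurrences.

### B.1 Proof of Proposition 1

Take an SSCE at $\delta$ and let $\delta'>\delta$. After each period, use public randomization to restart the equilibrium with probability $1-\delta/\delta'$. At discount factor $\delta'$, this preserves all incentives and both normalized payoffs. Monotonicity follows.

Positivity of $\kappa_k$ follows from Theorem 1, whose proof uses only this monotonicity. Every $\mathcal S^k_\delta$ lies in the stated limit set. If $\kappa_k=\overline U$, that set is $\{(0,0)\}$ and we are done. Otherwise it suffices to approximate each $(U,V)\in\mathcal F$ with $0<U<\overline U-\kappa_k$. I follow Vong's two-phase argument.

Choose $\iota>0$ with $0<U-2\iota$ and $U+2\iota<\overline U-\kappa_k$. Choose a lottery over rejection and pairs $(b,a)$ that has mean payoff $(U,V)$ and makes the buyer willing to take each recommended trade. Draw from it independently in each period. Starting from $U'_0=U$, update the seller's promise by
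$$
\delta U'_{t+1}=U'_t-(1-\delta)\big[u_{ab}-d_{ab}(y_t-p_{ab})\big],
$$
where the bracket is zero after rejection.

Let $\sigma$ be the first date at which $|U'_\sigma-U|>\iota$. For large $\delta$, we have $|U'_\sigma-U|\le2\iota$. Deliver this promise by an announced lottery between termination and a fresh SSCE with seller payoff above $U+2\iota$. Tell the next $k$ buyers the lottery's outcome and how long ago it occurred. Later buyers can read the record.

The seller obeys by (1). Buyers obey because past messages say nothing about the current draw. The martingale $\delta^{t\wedge\sigma}(U'_{t\wedge\sigma}-U)$ has increments $O((1-\delta)\delta^t)$, so its limit has second moment $O(1-\delta)$. Hence $\iota\,\mathbf E\delta^\sigma=O(\sqrt{1-\delta})$, and payoffs converge to $(U,V)$. Compactness gives Hausdorff convergence. ∎

### B.2 Proof of Theorem 1: lower bounds

Fix an equilibrium and any $\varepsilon>0$ with $U\ge\overline U-\varepsilon$. The only property of the embargo used here is that buyer $t+k$ knows $\mathcal H_t$, which stays true if $k$ is replaced by a larger number. Together with monotonicity in $\delta$, this lets us assume $H\ge2$.

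**Waste.** Let $\bar d_b>0$ be the midpoint of $\partial\hat c_b(\pi_b)$. Define
$$
\ell_{ab}=\overline U-u_{ab}-\bar d_b(p_{ab}-\pi_b),
$$
and assign waste $\overline U$ to rejection. By (1), waste is nonnegative and can vanish only in Stackelberg trades.

Let $\mu=\max\{|u_{ab}-\overline U|:\ell_{ab}=0\}$. In a kinked game, zero waste requires $p_{ab}=\pi_b$, so it requires $a>0$, and $\mu=0$. Since there are finitely many actions, the realized waste $\ell_t$ satisfies
$$
|u_t-U|\le\mu+\varepsilon+C\ell_t,\qquad \mathbf 1_{\{\ell_t>0\}}\le C\ell_t. \tag{2}
$$

**Removing discounting.** Form an auxiliary process that, after each period, starts an independent copy of the equilibrium with probability $1-\delta$. Let the information sets record restarts and the corresponding information from earlier copies. Let $W_t$ refer to the current copy, so it is zero at a restart. Then $W$ is bounded, and Lemma 1 gives
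$$
W_t=\mathbf E[u_t-U+W_{t+1}\mid\mathcal G_t], \tag{3}
$$
$$
\mathbf E[W_{t+1}\mid\mathcal I_t,y_t]-\mathbf E[W_{t+1}\mid\mathcal I_t]=L_t(y_t-p_{a_tb_t}) \tag{4}
$$
in periods with trade, where $L_t\ge d_{a_tb_t}$ if $a_t>0$. For finite $k$, it also gives
$$
\mathbf E[\ell_{t+k}\mid\mathcal H_t]\le\overline U-\mathbf E[u_{t+k}\mid\mathcal H_t]. \tag{5}
$$
If a restart occurs between $t$ and $t+k$, (5) uses the buyer's unconditional constraint in the new copy.

**Lemma 2.** *Fix $B\ge1$ and let $T=\lceil BH\rceil$. After possibly conditioning on an event in some $\mathcal H_s$ and moving the time origin to a date no earlier than $s$, there is a number $m$ such that*
$$
\sum_{t<T}\mathbf E\ell_t\le\Delta,\qquad \mathbf E\big(|W_t-m|-\mu H\big)^+\le\Delta\quad(0\le t\le T).
$$
*Here $\Delta=C_B\varepsilon H$, and $C_B$ depends only on $B$ and the stage game. Properties (3) and (4) are preserved.*

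*Proof.* Suppose first that $H=k$. Define $M_t=\mathbf E[W_{t+k}\mid\mathcal H_t]$, $m=\sup_t\operatorname{ess\,sup}M_t$, and $D_t=m-M_t\ge0$. Choose $s$ for which $\{D_s<\varepsilon\}$ has positive probability, and condition on that event. By (3) and (5),
$$
\mathbf E[M_{t+1}-M_t\mid\mathcal H_t]=U-\mathbf E[u_{t+k}\mid\mathcal H_t]\ge\mathbf E[\ell_{t+k}\mid\mathcal H_t]-\varepsilon .
$$
Summing gives, for every $n$,
$$
\mathbf ED_{s+n}+\sum_{j<n}\mathbf E\ell_{s+k+j}\le(n+1)\varepsilon.
$$
Moreover, (2) and (3) give
$$
|W_t-m|\le D_t+k(\mu+\varepsilon)+C\sum_{j<k}\mathbf E[\ell_{t+j}\mid\mathcal H_t].
$$
Moving the origin to $s+k$ proves both bounds.

Suppose next that $H=1/(1-\delta)$. Take $m=0$, with no conditioning or shift. In a single copy, buyer optimality gives $\sum_j\delta^j\mathbf E\ell_j\le\varepsilon H$. By (2),
$$
|W_j|\le H(\mu+\varepsilon)+C\sum_{i\ge0}\delta^i\mathbf E[\ell_{j+i}\mid\mathcal G_j].
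$$
Since $\delta^{-T}\le4^{B+1}$, both bounds hold within a single copy. Restart dates are independent of the copies, and the expected number of copies begun by date $T$ is at most $B+2$. The bounds therefore hold for the auxiliary process. ∎

**Kinked games.** Apply Lemma 2 with $B=1$. By (3),
$$
Z_t=W_t-W_0+\sum_{j<t}(u_j-U)
$$
is a martingale. Since $\mu=0$, we have $\mathbf E|Z_T|\le C\varepsilon H$.

Refine its filtration by inserting $\mathcal I_t$ and $(\mathcal I_t,y_t)$ between $\mathcal G_t$ and $\mathcal G_{t+1}$. By (4) and full support, every period with zero waste contributes an increment of absolute value at least $\gamma$. If $\varepsilon$ is below a sufficiently small constant, Markov's inequality shows that at least $T/2$ periods have zero waste with probability at least $1/2$. For larger $\varepsilon$ there is nothing to prove.

Burkholder's (1973) weak-type inequality states that a finite martingale starting at zero, with terminal value $Z_T$ and sum of squared increments $S^2$, satisfies $\lambda\Pr(S>\lambda)\le3\mathbf E|Z_T|$ for all $\lambda>0$. It gives $\gamma\sqrt T\le C\varepsilon H$, so $\varepsilon\ge\gamma H^{-1/2}$.

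**Smooth games.** For each pair with zero waste, let
$$
\zeta_{ab}(y)=u_{ab}-\overline U-d_{ab}(y-p_{ab}).
$$
Then $\zeta_{ab}(0)\ge\hat c_b(\pi_b)>0$. We can therefore choose $\theta>0$ with $\mathbf Ee^{\theta\zeta_{ab}(y)}\ge2$ for all these pairs, where $y$ is drawn under effort $a$.

Let $\omega$ be a constant bounding $|\zeta_{ab}|$ and $|u_t-U|$, and set $K=\mu H+2\omega+1$. Choose $B$ so that
$$
2^{BH-1}>(1+\theta)e^{2\theta K}\quad\text{for all }H\ge2.
$$
Apply Lemma 2. We may assume $\Delta\le1$, since otherwise $\varepsilon\ge\gamma/H$.

Let $\varphi(x)=e^{\theta x}$ for $x\le K$, continued by its tangent line beyond $K$. Put
$$
X_t=m-W_t,\qquad Y_t=\mathbf E[X_{t+1}\mid\mathcal I_t]-(u_t-U).
$$
By (3), $\mathbf E[Y_t\mid\mathcal G_t]=X_t$. On the event $\{\ell_t=0,\ Y_t\le K-\omega\}$, convexity, (4), and $U\le\overline U$ imply
$$
\mathbf E[\varphi(X_{t+1})\mid\mathcal I_t]\ge\mathbf E\big[\varphi\big(Y_t+\zeta_{a_tb_t}(y_t)\big)\mid\mathcal I_t\big]\ge2\varphi(Y_t).
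$$
Lemma 2 and Jensen's inequality give $\mathbf E(Y_t-\mu H-\omega)^+\le\Delta$. The complementary event therefore has probability at most $C\Delta$ and contributes at most $Ce^{\theta K}\Delta$ to $\mathbf E\varphi(Y_t)$. Another use of Jensen's inequality yields
$$
\mathbf E\varphi(X_{t+1})\ge2\mathbf E\varphi(X_t)-A,\qquad A=Ce^{\theta K}\Delta .
$$
Lemma 2 also gives $\mathbf E\varphi(X_0)\ge e^{-\theta K}$ and $\mathbf E\varphi(X_T)\le(1+\theta)e^{\theta K}$.

If $A\le e^{-\theta K}/2$, iteration gives $\mathbf E\varphi(X_T)\ge2^{T-1}e^{-\theta K}$, contradicting the choice of $B$. Thus $\varepsilon H\ge\gamma e^{-2\theta K}$, and $\varepsilon\ge e^{-CH}$. ∎

### B.3 Proof of Theorem 1: the square-root upper bound

For both upper bounds it suffices to consider large $H$. Fix a Stackelberg trade and drop its index. Let $\varepsilon=H^{-1/2}$ and $U_0=\overline U-\varepsilon$.

**Hidden states.** The states are $n=0,\dots,N$. Set $W(0)=0$ and $W(n)-W(n+1)=g_n:=\varepsilon n$. Let $N\ge2$ be the least integer with $(p_{\bar a}-\pi)g_{N-1}/p_{\bar a}\ge d_{\bar a}$. The gaps are bounded, and $K:=\max W-\min W=O(1/\varepsilon)$. The transitions are those of Vong's local rule:

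- At $n=0$, set $L_0=0$ and recommend effort $0$. A bad output moves the state to $1$ with probability $(\pi-p_0)/(1-p_0)$.
- At $0<n<N$, set $L_n=g_{n-1}$ and recommend an effort maximizing $p_aL_n-c_a$. A good output moves the state to $n-1$ with probability $1-\pi$. A bad output moves it to $n+1$ with probability $\pi$.
- At $n=N$, set $L_N=d_{\bar a}$ and recommend $\bar a$. A good output moves the state to $N-1$ with probability $(p_{\bar a}-\pi)/p_{\bar a}$.

Otherwise the state stays put. Let $r_n$ be the recommended output probability, so $L_n\in\partial\hat c(r_n)$. For both outputs, the next state $n'$ satisfies
$$
\mathbf E[W(n')\mid n,y]-W(n)\ge U_0-w+\hat c(r_n)+L_n(y-r_n). \tag{6}
$$
At interior states, the left side is at least $L_n(y-\pi)-\varepsilon$, and convexity bounds the right side by the same quantity. At $0$, the left side is zero and the right side is negative. At $N$, use $c_{\bar a}\le d_{\bar a}p_{\bar a}$ and the choice of $N$.

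**Buyer incentives.** Let $\rho$ be the stationary distribution. Let $F_n$ be the stationary flow in either direction between $n-1$ and $n$, with $F_0=F_{N+1}=0$. The transitions give $F_{n+1}-F_n=\rho_n(\pi-r_n)$. Starting from $\rho$,
$$
\Pr(y=1,\,n'=n)=\rho_nr_n-F_n+F_{n+1}=\pi\rho_n,
$$
and likewise $\Pr(y=0,\,n'=n)=(1-\pi)\rho_n$.

Run the ladder in blocks of $T=\lfloor\alpha H\rfloor$ periods, for a small constant $\alpha\le1/2$. Begin each block with a fresh draw from $\rho$. No message is published during its own block. Every buyer therefore has posterior $\rho$ and is willing to trade.

**Seller incentives.** Number a block's periods from zero. Put $\nu_t=W(n_{t+1})-\mathbf E[W(n_{t+1})\mid n_t,y_t]$ and
$$
\Phi=K+\sum_{t<T}\delta^t\big[w-\hat c(r_{n_t})-L_{n_t}(y_t-r_{n_t})-U_0-\nu_t\big].
$$
By (6), each bracket is at least $W(n_t)-W(n_{t+1})$. Summation by parts gives $\Phi\ge0$. Also $\Phi\le K+CT$.

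At the end of the block, terminate with probability $\Phi/(\delta^TR)$, where
$$
R=\frac{U_0}{1-\delta}-\frac K{1-\delta^T}.
$$
Since $\delta^T\ge1/2$, we have $(1-\delta)R\ge U_0-2K/T=\overline U-O(H^{-1/2})$. In particular, the termination probability is at most one when $\alpha$ is small and $H$ is large.

With continuation value $R$, the seller maximizes the expectation of $\sum_{t<T}\delta^tu_t-\Phi+\delta^TR$. Under any effort, period $t$ contributes $\delta^t$ times the sum of $U_0$ and the left side of (1). Obedience is therefore optimal and yields $R$. This proves the bound. ∎

### B.4 Proof of Theorem 1: the exponential upper bound

Fix a Stackelberg trade at which $\hat c$ is differentiable at $\pi$, with slope $d$. Let $[p_-,p_+]$ be the maximal interval on which it has this slope, so $p_-<\pi<p_+$.

I choose small constants $\beta,\eta,\alpha>0$ in that order and then take $H$ large. Constants below may depend on $\beta$ and $\eta$, but not on $\alpha$, $\delta$, or $k$. Set
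$$
N=\alpha H,\qquad\varepsilon=e^{-\beta N/4},\qquad\tau=\pi+\varepsilon,\qquad U_0=\overline U-\varepsilon H .
$$
Write $\operatorname{logit}r=\log(r/(1-r))$.

**Hidden states.** Define functions $r^\circ$ and $L^\circ$ on $\mathbf R$, with $L^\circ(z)\in\partial\hat c(r^\circ(z))$, as follows. For $z\ge-N$, let $L^\circ(z)=d$ and
$$
\operatorname{logit}r^\circ(z)-\operatorname{logit}\tau=\begin{cases}\beta,&z>0,\\-\beta,&-N\le z\le0.\end{cases}
$$
For small $\beta$, both values of $r^\circ$ lie in $(p_-,p_+)$.

As $z$ falls below $-N$, move $(r^\circ,L^\circ)$ continuously down the staircase graph of $\partial\hat c$ until it reaches $(p_0,-1)$, and keep it there. On horizontal pieces, change $\operatorname{logit}r^\circ$ at speed $\eta$. On vertical pieces, change $\log(d-L^\circ+\varepsilon)$ at speed $\eta$. The descent has length $O(1+\log(1/\varepsilon))=O(N)$.

Let $W(z)=-\int_0^zL^\circ$. This function is concave and equals $-dz$ on $[-N,\infty)$. The state space is the interval $I=\{z:W(z)\ge-dN\}$. For some constant $C_1$,
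$$
[-N,N]\subseteq I\subseteq[-C_1N,N],\qquad |W|\le C_1N\ \text{ on }I.
$$

**Prescribed efforts.** Define
$$
g(z)=\exp\Big(-\int_0^z(\operatorname{logit}r^\circ-\operatorname{logit}\tau)\Big),
$$
$$
f(z)=\tau g(z+\tau-1)+(1-\tau)g(z+\tau),\qquad r(z)=\frac{\tau g(z+\tau-1)}{f(z)}.
$$
We have $g(z)\le e^{-\beta|z|}$, with equality for $z\ge-N$. Also $\log g$ is Lipschitz, with a constant $\Lambda$ that depends only on the stage game.

The initial state is drawn from the distribution $\rho$ with density proportional to $f\mathbf 1_I$. At state $z$, the device recommends the fixed trade and $r(z)$. The likelihood of output $y$ at $z$, divided by its likelihood under probability $\tau$, is
$$
\frac{g(z+\tau-y)}{f(z)}. \tag{7}
$$
This is the type of balance identity behind Burke's (1956) output theorem for queues.

The number $\operatorname{logit}r(z)$ is the average of $\operatorname{logit}r^\circ$ over the *window* $[z+\tau-1,z+\tau]$. If the window contains zero, put $z^*=0$. Otherwise let $z^*$ be its least point with $r^\circ(z^*)=r(z)$. In both cases $L(z):=L^\circ(z^*)$ belongs to $\partial\hat c(r(z))$.

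**Promised payoffs.** Define the unnormalized promise and required continuation by
$$
R(z)=\frac{U_0}{1-\delta}+W(z),\qquad \delta R^+(z,y)=R(z)-w+\hat c(r(z))+L(z)\big(y-r(z)\big).
$$
Given $z\in I$ and $y$, the *tentative next state* is $x=(z+\tau-y)/\delta$.

For small $\alpha$ and large $H$, we have $\overline U/2\le(1-\delta)R\le2\overline U$ and $|W|\le H/4$ on $I$. We also have $(1-\delta)|x|\le\eta$ for every tentative state and every $x\in I$. I claim that
$$
R(x)-R^+(z,y)\ge\varepsilon H/2,\qquad\text{and}\qquad R(x)-R^+(z,y)\le2\varepsilon H\ \text{ if }|x|\le N/2. \tag{8}
$$
Writing $r=r(z)$ and $L=L(z)$, direct substitution gives
$$
\begin{aligned}
\delta\big(R(x)-R^+\big)=\varepsilon(H-d)&+\big[\hat c(\tau)-\hat c(r)-L(\tau-r)\big]\\
&+\big[W(\delta x)-W(z)-L(y-\tau)\big]+\big[\delta W(x)-W(\delta x)\big].
\end{aligned}
$$
The subgradient inequality evaluated at $p_-$ bounds the first bracket below by $(d-L)(\tau-p_-)$. Because $\log(d-L^\circ+\varepsilon)$ is $\eta$-Lipschitz, the second is at least $-(e^\eta-1)(d-L+\varepsilon)$.

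For the third, put $\widehat W(z)=W(z)+dz\le0$. The bracket equals $\delta\widehat W(x)-\widehat W(\delta x)$, which is at least
$$
\widehat W(x)-\widehat W(\delta x)\ge-\eta e^{2\eta}(d-L+\varepsilon).
$$
Choose $\eta$ so that $e^\eta-1+\eta e^{2\eta}\le\pi-p_-$. The three brackets then sum to at least $-\varepsilon$. They all vanish when $|x|\le N/2$. This proves (8).

**Transitions.** A *move* makes $x$ the next state. A *redraw* draws the next state from $\rho$. Write $\rho(\cdot)$ for expectation under $\rho$.

(a) If $x\notin I$, redraw with probability $R^+/\rho(R)$. Otherwise terminate.

(b) If $x\in I$ and $|x|>1$, redraw with probability $\varepsilon$ and move with probability $(R^+-\varepsilon\rho(R))/R(x)$. Otherwise terminate.

(c) If $|x|\le1$, move with probability $1-2\beta$. With probability $2\beta$, *jump* to a state drawn from the density $J_y+xh$ defined below. A small termination probability will be taken out of this jump.

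The probabilities in (a) and (b) are positive because $R^+\ge R(z)-O(1)$. In (a), (8) and the definition of $I$ give $R^+\le R(x)<\rho(R)$. In (b), (8) and $|W|\le H/4$ show that the move probability is at most $1-\varepsilon$. By (8), it is $1-O(\varepsilon)$ when $|x|\le N/2$. Counting termination as zero, both cases deliver expected continuation $R^+$ exactly.

To define the jump, let $s_y(x)$ be the move probability, set to zero unless both $x$ and its predecessor $\delta x-\tau+y$ lie in $I$. Put
$$
g_\delta(x)=\delta g(\delta x),\qquad m=2\beta\int_{-1}^1g_\delta\in[\beta,4\beta],
$$
$$
J_y=\frac{\lambda_yf\mathbf 1_I-s_yg_\delta}{m},\qquad h=\frac{\beta^2}3\big(\mathbf 1_{[1/\beta,\,2/\beta]}-\mathbf 1_{[-2/\beta,\,-1/\beta]}\big),
$$
where $\lambda_y$ makes $\int J_y=1$. Thus $J_y$ supplies the mass that moves leave missing, and $h$ adjusts the mean, since $\int h=0$ and $\int zh=1$. Leaving mass in place and refilling the tails from the center is a familiar idea in martingale transport (Hobson and Klimmek, 2015).

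**Feasibility of the jump.** The estimate on move probabilities and the exponential tails of $g$ give
$$
\int(1+|x|)\,\big|s_yg_\delta-(1-2\beta\mathbf 1_{[-1,1]})g_\delta\big|=O(\varepsilon),\qquad\int_{|x|>N}(1+|x|)f=O(\varepsilon).
$$
The functions $f$, $g$, and $g_\delta$ have the same integral. Their first moments satisfy $\int xf=\int xg=\delta\int xg_\delta$, and these are $O(\varepsilon)$ because $g$ is even on $[-N,N]$. Consequently,
$$
\lambda_y=1+O(\varepsilon),\qquad\int zJ_y=O(\varepsilon). \tag{9}
$$

Next, with $\xi=\pi(1-\pi)\beta^2/4$, I show that
$$
s_yg_\delta\le(1-\xi)f\quad\text{on }I. \tag{10}
$$
On $I$ we have $g_\delta\le e^{\Lambda\eta}g$. If $|x|>1$, the window of $x$ excludes zero. With $v=\operatorname{logit}r^\circ(x)-\operatorname{logit}\tau$, we have $|v|\ge\beta$ and
$$
\frac{f(x)}{g(x)}\ge e^{-\eta}\big[\tau e^{(1-\tau)v}+(1-\tau)e^{-\tau v}\big]\ge e^{-\eta}\Big(1+\frac{\pi(1-\pi)\beta^2}3\Big).
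$$
The last step holds because the bracket is convex in $v$ and equals $1+\tau(1-\tau)v^2/2+O(|v|^3)$ near zero. If $|x|\le1$, then $f\ge e^{-\beta}g$ and $s_y\le e^{-2\beta}$. Taking $\eta$ small relative to $\beta^2$ proves (10).

By (9) and (10), $\xi f/(8\beta)\le J_y\le Cf$ on $I$. On the support of $h$ we have $f\ge e^{-3}$, so $J_y\ge2|h|$ when $\beta$ is small. Hence $J_y+xh$ is a probability density for $|x|\le1$. For some constant $\gamma_0>0$, as measures,
$$
\gamma_0\rho\le J_y+xh\le C\rho. \tag{11}
$$

**Seller incentives.** We have $\int Wh=-d$. Also $\int WJ_y=O(\varepsilon)$, by (9) and the tail bound, since $\widehat W$ vanishes on $[-N,\infty)$ and grows at most linearly. Case (c) therefore delivers expected continuation $R(x)+O(\varepsilon)$. By (8), this exceeds $R^+$ by an amount in $[0,3\varepsilon H]$.

By (11), the jump contains a redraw with probability $2\beta\gamma_0$. Following Vong, I take the termination probability out of this redraw. The probability required is the excess divided by $\rho(R)$, which is $O(\varepsilon)$. A redraw probability of at least $\beta\gamma_0$ remains.

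The expected continuation is now exactly $R^+(z,y)$ in every case. Effort $a$ at state $z$ therefore yields $R(z)$ plus the left side of (1). By the one-shot deviation principle, obedience is optimal and has value $R(z)$.

**Buyer incentives.** Let $K_y(z,\cdot)$ be the likelihood ratio (7) times the subprobability law of the next state, with termination omitted. A buyer's posterior conditional on continued trade is obtained by applying these kernels and normalizing.

Apply $K_y$ to the density $f\mathbf 1_I$. By (7), moves contribute $s_yg_\delta$. Before the termination adjustment, jumps contribute $mJ_y$, because $\int_{-1}^1xg_\delta=0$. These sum to $\lambda_yf\mathbf 1_I$. The other redraws and the termination adjustment add or subtract $O(\varepsilon)$ multiples of $\rho$. Thus
$$
\rho K_y=\lambda'_y\rho,\qquad\lambda'_y=1+O(\varepsilon). \tag{12}
$$
Under $\rho$, the probability of good output is
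$$
\rho(r)=\tau+O(e^{-\beta N})=\pi+\varepsilon+O(\varepsilon^4).
$$

Let $n=\lfloor H\rfloor\le k$. Buyers before date $n$ have posterior $\rho$ and are willing to trade. Give any later buyer $t$ extra information: all states and recommendations through date $t-n$. If the state at that date was $z$, her posterior is proportional to $e_zK_{y_1}\cdots K_{y_n}$. Here $e_z$ is the unit mass at $z$, and $y_1,\dots,y_n$ are the last $n$ outputs. Knowing the recommendation at date $t-n$ changes only the constant of proportionality.

Let $Q_y$ be $K_y$ with all redraws removed, including the one contained in the jump. Case (c) has weight bounded away from zero under $\rho$, so (12) gives $\rho Q_y\le(1-\gamma)\rho$. Every state has redraw probability at least $\varepsilon$. Decomposing by the first redraw and using (12),
$$
e_zK_{y_1}\cdots K_{y_n}=e_zQ_{y_1}\cdots Q_{y_n}+A\rho,\qquad A\ge\gamma\varepsilon. \tag{13}
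$$

It remains to bound the first term. By (7) and (10), a path of $j$ consecutive moves $z=z_0,\dots,z_j$ has weight
$$
\prod_{i=1}^{j}\frac{s_{y_i}(z_i)g_\delta(z_i)}{\delta f(z_{i-1})}\le\Big(\frac{1-\xi}\delta\Big)^j\frac{f(z_j)}{f(z_0)}\le e^{CN}(1-\gamma)^j .
$$
By (11), a first jump at step $j+1$ produces a measure bounded by this weight times $C\rho$. Each later application of $Q$ shrinks that bound by $1-\gamma$. The first term in (13) therefore has mass at most
$$
Cne^{CN}(1-\gamma)^{n-1}.
$$
These constants do not depend on $\alpha$. Since $N=\alpha H$, we can choose $\alpha$ so that the mass is at most $\varepsilon^3$ for large $H$.

The posterior is then within $O(\varepsilon^2)$ of $\rho$ in total variation, uniformly over $z$ and all output sequences. The buyer assigns good output probability at least $\pi+\varepsilon-O(\varepsilon^2)>\pi$. She trades with the extra information, and hence also without it.

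**Payoff.** The construction is an SSCE. Since $\rho(W)=O(\varepsilon)$, the seller receives
$$
(1-\delta)\rho(R)=\overline U-\varepsilon H+O(\varepsilon).
$$
As $\varepsilon=e^{-\alpha\beta H/4}$, the loss is at most $Ce^{-\gamma H}$. This completes the proof of Theorem 1. ∎

### B.5 Proof of Proposition 2

Lemma 1 also applies under periodic disclosure. Let $S_t=W_t+U/(1-\delta)$ and $S^*=\sup_j\operatorname{ess\,sup}S_{jk}$. Every buyer from date $jk$ onward knows $\mathcal H_{jk}$. Conditional on it, the seller's expected payoff in each period is therefore at most $\overline U$.

In the last period $t$ of a cycle, Lemma 1 gives
$$
\mathbf E[u_t+\delta S_{t+1}\mid\mathcal I_t]\le u_{a_tb_t}-(1-p_{a_tb_t})d_{a_tb_t}+\delta S^*
$$
after trade. After rejection the bound is $\delta S^*$. By the buyer's constraint, the expectation given $\mathcal H_{jk}$ is at most $\overline U-\kappa_{\rm PCE}+\delta S^*$. Hence
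$$
S^*\le\sum_{t<k}\delta^t\,\overline U-\delta^{k-1}\kappa_{\rm PCE}+\delta^kS^*,
$$
which implies
$$
\kappa^{\rm per}(\delta,k)\ge\frac{\delta^{k-1}(1-\delta)}{1-\delta^k}\,\kappa_{\rm PCE}.
$$
Letting $\delta\to1$ gives the lower bound.

For $k=1$ the two disclosure rules coincide, so $\kappa_1\ge\kappa_{\rm PCE}$. For large $\delta$, Vong (2025, proof of Proposition 2) attains $\overline U-\kappa_{\rm PCE}$ by drawing recommendations independently until termination. Publishing past recommendations does not affect that equilibrium. Thus $\kappa_1=\kappa_{\rm PCE}$.

For the upper bound in a smooth game, take the trade and the numbers $d,p_-,p_+$ from B.4. Use the ladder of B.3 with $\varepsilon=1/k$, with blocks equal to the disclosure cycles, and with gaps
$$
g_0=0,\qquad g_n=g_{n-1}+\varepsilon+\chi|d-g_{n-1}|,\qquad\chi=\min\{\pi-p_-,\,p_+-\pi\}.
$$
The subgradient inequalities evaluated at $p_-$ and $p_+$ give
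$$
\hat c(\pi)-\hat c(r_n)-L_n(\pi-r_n)\ge\chi|d-L_n|,
$$
so (6) still holds. The gaps approach $d$ geometrically and then leave it geometrically. Hence $N$ and $K$ are $O(\log k)$.

For $\delta$ close to one, the termination probabilities are feasible. The seller's payoff converges to $\overline U-\varepsilon-K/k=\overline U-O((\log k)/k)$. ∎
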